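# THE ASYMPTOTIC CONVERGENCE FACTORS OF THE FORWARD-BACKWARD SPLITTING ALGORITHM ON POLYHEDRAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forward-backward algorithm converges linearly on a solvable polyhedral monotone inclusion whose forward operator is co-coercive with modulus $\lambda>\frac12$. We determine which numbers occur as the exact asymptotic convergence factor of such a problem with rational data. The factor is taken in the worst case over starting points.

For convex minimization and rational $\lambda$ there is a sharp threshold, $\varepsilon=\max\{0,\lambda^{-1}-1\}$. A factor above $\varepsilon$ is the maximum of a Rayleigh quotient over the normal cones of the solution set, with no assumption of uniqueness or nondegeneracy. The factors in $(\varepsilon,1)$ are exactly the algebraic numbers $r$ whose conjugates all lie in $[-\varepsilon,r]$. The factors in $[0,\varepsilon]$ are exactly the numbers computable from above. In particular, the gradient method with the classical step $2/(L+\mu)$ can have a noncomputable factor on a strongly convex piecewise quadratic function with rational data. The projection method for strongly monotone linear complementarity problems attains every number in $[0,1)$ that is computable from above.

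**Keywords.** Monotone operator, splitting algorithm, gradient method, polyhedral multifunction, asymptotic convergence, computability.

## 1. Introduction.

Write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the inner product and norm of $\mathbb R^n$, $|\cdot|_\infty$ for the maximum norm, and $\|\cdot\|$ for the operator norm. A multifunction is *polyhedral* if its graph is a finite union of convex polyhedra, and *rational polyhedral* if these are given by inequalities with rational coefficients. We consider the problem

$$0\in\mathcal T(z)+h(z),\tag{1.1}$$

with solution set $\bar Z$, and the forward-backward iteration

$$z^{k+1}=F(z^k),\qquad F:=(I+\mathcal T)^{-1}(I-h).\tag{1.2}$$

The step size is absorbed into the operators. Thus a gradient step of size $t$ on a convex function with $L$-Lipschitz gradient has $\lambda=1/(tL)$ below.

**Assumption 1.1** (blanket assumptions).

(a) *$\mathcal T:\mathbb R^n\rightrightarrows\mathbb R^n$ is maximal monotone, and $\bar Z\ne\emptyset$.*

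(b) *$h:\mathbb R^n\to\mathbb R^n$ is co-coercive with a rational modulus $\lambda>\frac12$, that is, $\langle h(z)-h(z'),z-z'\rangle\ge\lambda|h(z)-h(z')|^2$ for all $z,z'$.*

(c) *$\mathcal T$ and $h$ are rational polyhedral.*

A function is *rational piecewise quadratic* if its domain is a finite union of rational polyhedra, on each of which it is a rational polynomial of degree at most two. We call (1.1) a *minimization problem* if $h=\nabla f$ and $\mathcal T=\partial g$ for convex functions $f,g$ of this kind.

**Proposition 1.2** [4, Section 6], [22, Section 2]. *The mapping $F$ is nonexpansive, its fixed point set is $\bar Z$, and every sequence (1.2) converges to a point of $\bar Z$. The function $h$ has a constant value $\bar v$ on $\bar Z$.*

The *convergence factor* of the problem is the root factor of Ortega and Rheinboldt [14],

$$R:=\sup_{z^0}\ \limsup_{k\to\infty}|z^k-\bar z|^{1/k},\qquad \bar z=\lim_k z^k.\tag{1.3}$$

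Zhu [22, Corollary 3.6], extending Luque's analysis of the proximal point algorithm [12], proved that $R<1$ without strict monotonicity or uniqueness of the solution. His argument bounds $R$ by growth constants, as does the error bound approach of Luo and Tseng [11].

Later work has sought the exact rate. Under nondegeneracy conditions the iteration eventually becomes linear, and the rate is read from a matrix [8, 19]. Without them, weaker identification results remain available [2, 3]. The worst case over all composite problems with given smoothness and strong convexity constants is also known [21]. These results do not give the value of $R$ for an individual degenerate problem.

In this paper we determine the possible values of $R$. A real number is *computable from above* if some algorithm lists a nonincreasing sequence of rationals converging to it. Such a number need not be computable. Put

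$$\varepsilon:=\max\{0,\lambda^{-1}-1\}.\tag{1.4}$$

Our main result, Theorem 5.3, states that the factors of minimization problems with modulus $\lambda$, in all dimensions, form exactly the set

$$\{r\in[0,\varepsilon]\mid r\text{ computable from above}\}\ \cup\ \{r\in(\varepsilon,1)\mid r\text{ algebraic, all conjugates in }[-\varepsilon,r]\}.\tag{1.5}$$

Above $\varepsilon$ we give a formula for $R$ that an algorithm can evaluate. Below $\varepsilon$ no such formula exists. The second regime is present for every step size between $1/L$ and $2/L$.

The statement is modeled on the descriptions of the entropies of shifts of finite type by Lind [9] and by Hochman and Meyerovitch [5]. The closest negative results concern the undecidability of stability, for saturated linear systems [1] and for model predictive control [10]. Verifying a finite number of steps of a first-order method on parametric quadratic programs is NP-hard [15]. Here convergence is guaranteed, and the task is to prescribe its exact rate. We use Hooper's idea of recursive restarts [6] and the encoding of stacks by real numbers [18]. The main difficulty is to carry out the computation with a gradient mapping, at a rate arbitrarily near the allowed Lipschitz constant, while controlling every starting point.

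Section 2 shows that $R$ is always computable from above. Section 3 treats factors above the threshold. Section 4 constructs piecewise linear recursions with a prescribed rate and applies them to complementarity problems. Section 5 realizes them by the gradient method and completes the proof of (1.5).

## 2. Fundamental Properties.

The mapping $F$ is continuous and piecewise affine with rational pieces, and $\bar Z$ is a convex polyhedron. For each $\bar z\in\bar Z$ there is a positively homogeneous mapping $H=H_{\bar z}$ with

$$F(\bar z+u)=\bar z+H(u)\quad\text{for small }u.\tag{2.1}$$

On the tangent cone at $\bar z$ of each piece containing $\bar z$, it is the linear part of $F$. Hence only finitely many mappings $H$ occur, and all are rational polyhedral.

Small balls about $\bar z$ are invariant under $F$. By homogeneity, $H$ is nonexpansive, all its orbits converge, and its fixed point set is the tangent cone $T_{\bar Z}(\bar z)$. The polar of this cone is the normal cone $N_{\bar Z}(\bar z)$.

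The next lemma is the polyhedral form of Zhu's observation that the iterates approach their limit along normal directions [22, proof of Lemma 3.1].

**Lemma 2.1** (normal approach). *An orbit $\{u^k\}$ of $H_{\bar z}$ converges to $0$ if and only if $u^k\in N_{\bar Z}(\bar z)$ for all $k$.*

**Proof.** Suppose $u^k\to0$, and let $v\in T_{\bar Z}(\bar z)$ and $t>0$. The distances $|u^k-tv|$ decrease to $|tv|$, so $2t\langle u^k,v\rangle\le|u^k|^2$. Letting $t\to\infty$ gives $\langle u^k,v\rangle\le0$. Conversely, the limit of an orbit contained in the normal cone lies in both cones, so it is $0$. □

For $H=H_{\bar z}$ and $k\ge1$ define

$$m_k(H):=\max\{|H^k(u)|\mid |u|\le1,\ H^j(u)\in N_{\bar Z}(\bar z)\text{ for }0\le j\le k\}.$$

The following compactness argument is of the kind used to compare cone spectral radii [13].

**Proposition 2.2** (approximation from above). *One has*

$$R=\max_H\ \inf_{k\ge1}m_k(H)^{1/k}<1,\tag{2.2}$$

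*and $R$ is computable from above.*

**Proof.** Let $R_H$ be the supremum of $\limsup|u^k|^{1/k}$ over the orbits of $H$ that tend to $0$. By (2.1), $R=\max_HR_H$. Since $m_{k+l}\le m_km_l$, Lemma 2.1 gives $R_H\le\lim m_k^{1/k}=\inf m_k^{1/k}$.

Let $r>R_H$. By Lemma 2.1, for each unit vector $u$ there is $j\ge1$ such that either $|H^j(u)|<r^j$, or one of $u,\dots,H^j(u)$ is outside the normal cone. Both conditions are open, so we may take $j\le J$ with $J$ independent of $u$.

An orbit segment inside the normal cone can therefore be cut into pieces, each of some length $j\le J$ and contracting by $r^j$, and a remainder of fewer than $J$ steps. Thus $m_k\le\max\{1,r^{-J}\}r^k$, which proves the equality. The same covering argument with the condition $|H^j(u)|<\frac12$ gives $m_J\le\frac12$ for some $J$, so $R<1$.

The numbers $m_k(H)$ can be computed to any accuracy by Tarski's procedure [20]. The last assertion now follows from (2.2). □

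## 3. The Convergence Factor above the Threshold.

In this section (1.1) is a minimization problem. Subtracting $\langle\bar v,\cdot\rangle$ from $f$ and adding it to $g$ does not change $F$. After adding constants, we may therefore assume

$$f\ge0,\qquad g\ge0,\qquad \bar Z=\{z\mid f(z)=g(z)=0\}.$$

For $\bar z\in\bar Z$ let

$$f_{\bar z}(u):=\lim_{t\downarrow0}t^{-2}f(\bar z+tu),\qquad g_{\bar z}(u):=\lim_{t\downarrow0}t^{-2}g(\bar z+tu).$$

These limits are also epigraphical limits [17, Proposition 13.9]. They are closed convex functions, positively homogeneous of degree two.

On the tangent cone of a piece of $g$ at $\bar z$, the linear term of $g(\bar z+\cdot)$ is nonnegative and so vanishes on a face. The function $g_{\bar z}$ equals the quadratic term on each such face and is $+\infty$ outside their union. Consequently only finitely many triples $(f_{\bar z},g_{\bar z},N_{\bar Z}(\bar z))$ occur, and they have rational data. Moreover,

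$$f(\bar z+u)=f_{\bar z}(u),\qquad g(\bar z+u)\le g_{\bar z}(u)\quad\text{for small }u,\tag{3.1}$$

and the common zero set of $f_{\bar z}$ and $g_{\bar z}$ is $T_{\bar Z}(\bar z)$. Epigraphical convergence implies convergence of proximal mappings, so

$$H_{\bar z}=(I+\partial g_{\bar z})^{-1}(I-\nabla f_{\bar z}).\tag{3.2}$$

Define $\Lambda$ as the largest of $0$ and the quotients

$$\frac{|u|^2-2f_{\bar z}(u)}{|u|^2+2g_{\bar z}(u)},\qquad \bar z\in\bar Z,\quad 0\ne u\in N_{\bar Z}(\bar z)\cap\operatorname{dom}g_{\bar z}.\tag{3.3}$$

The maximum exists by finiteness and compactness. It is less than $1$, because a nonzero normal vector is not tangent. When $\bar z$ is fixed we write

$$\phi:=\tfrac12|\cdot|^2-f_{\bar z},\qquad \omega:=\tfrac12|\cdot|^2+g_{\bar z}.$$

**Lemma 3.1.** *$R\le\max\{\Lambda,\varepsilon\}$.*

**Proof.** Let $z^k\to\bar z$ and $r>\max\{\Lambda,\varepsilon\}$, and put $v^k=r^{-k}(z^k-\bar z)$. By Lemma 2.1 and (3.2), for large $k$,

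$$v^k\in N_{\bar Z}(\bar z)\cap\operatorname{dom}\omega,\qquad \nabla\phi(v^k)\in r\,\partial\omega(v^{k+1}).$$

Both $\omega-\frac12|\cdot|^2$ and $\phi+\frac\varepsilon2|\cdot|^2$ are convex. With $\Delta=v^{k+1}-v^k$, this gives

$$r\omega(v^k)\ge r\omega(v^{k+1})-\langle\nabla\phi(v^k),\Delta\rangle+\tfrac r2|\Delta|^2,$$

$$\phi(v^{k+1})\ge\phi(v^k)+\langle\nabla\phi(v^k),\Delta\rangle-\tfrac\varepsilon2|\Delta|^2.$$

Adding shows that $(r\omega-\phi)(v^k)$ is eventually nonincreasing. On the normal cone, $r\omega-\phi\ge\frac12(r-\Lambda)|\cdot|^2$. Hence $\{v^k\}$ is bounded, and $R\le r$. □

**Lemma 3.2.** *If $\Lambda>0$, then $H_p(u)=\Lambda u$ for some $p\in\bar Z$ and $u\ne0$.*

**Proof.** Let $(\bar z,u)$ maximize (3.3). The face of $\bar Z$ on which $\langle u,\cdot\rangle$ is maximal contains $\bar z$. Choose $p=\bar z+v$ in the relative interior of this face, with $v$ small.

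A closed convex function that vanishes on the ray $\mathbb R_+v$ is nonincreasing in the direction $v$ [16, Theorem 8.6]. So (3.1) gives, for small $t>0$,

$$t^{-2}g(p+tu)\le t^{-2}g_{\bar z}(v+tu)\le g_{\bar z}(u).$$

Thus $g_p(u)\le g_{\bar z}(u)$, and likewise $f_p(u)\le f_{\bar z}(u)$. Hence $(p,u)$ also maximizes (3.3).

Let $V$ be the subspace parallel to the face. Since $\bar Z$ is a polyhedron, $N_{\bar Z}(p)$ is a neighborhood of $u$ in $V^\perp$. Put $Q=f_p+\Lambda g_p$. On this neighborhood $Q\ge\frac12(1-\Lambda)|\cdot|^2$, with equality at $u$. Convexity of $Q$ then gives

$$Q(w)\ge Q(u)+(1-\Lambda)\langle u,w-u\rangle\qquad\forall w\in V^\perp.$$

The function $Q$ vanishes on $V$, so both sides are invariant under translation by $V$. The inequality therefore holds for all $w$. It follows that

$$(1-\Lambda)u-\nabla f_p(u)\in\Lambda\,\partial g_p(u)=\partial g_p(\Lambda u),$$

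which by (3.2) is the assertion. □

**Theorem 3.3** (exact factor). *For every minimization problem,*

$$\Lambda\le R\le\max\{\Lambda,\varepsilon\}.\tag{3.4}$$

*In particular, $R=\Lambda$ if $\lambda\ge1$, or if either number exceeds $\varepsilon$. An algorithm computes $\Lambda$ exactly from the data.*

**Proof.** The inequalities follow from Lemmas 3.1 and 3.2 and (2.1). The definition of $\Lambda$ is a first-order formula over the reals with rational coefficients, so [20] applies. □

**Theorem 3.4** (factors above the threshold). *A number $r\in(\varepsilon,1)$ is the factor of a minimization problem with modulus $\lambda$ if and only if it is algebraic and all its conjugates over $\mathbb Q$ lie in $[-\varepsilon,r]$.*

**Proof.** Suppose $R=r$. Then $r=\Lambda$; let $(\bar z,u)$ maximize (3.3). Let $U$ be the smallest rational subspace containing $u$. A rational linear form that vanishes at $u$ vanishes on $U$. Hence every rational polyhedral cone containing $u$ contains a neighborhood of $u$ in $U$.

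Some such neighborhood therefore lies in $N_{\bar Z}(\bar z)$, and on it $\phi$ and $\omega$ coincide with rational quadratic forms $\hat\phi$ and $\hat\omega$. The convexity properties used in Lemma 3.1 give $\hat\omega\ge\frac12|\cdot|^2$ and $\hat\phi\ge-\varepsilon\hat\omega$ on $U$. The form $r\hat\omega-\hat\phi$ has a local minimum $0$ at $u$, so it is positive semidefinite and singular on $U$. In a rational basis of $U$, the polynomial $\det(t\hat\omega-\hat\phi)$ thus has rational coefficients, vanishes at $r$, and has all its roots in $[-\varepsilon,r]$.

Conversely, let $r$ be such a number. There is a rational symmetric matrix $A$ whose eigenvalues are exactly the conjugates of $r$. This goes back to Krakowski [7], and we recall a short argument. The trace form of $\mathbb Q(r)$ is positive definite, and multiplication by $r$ is self-adjoint for it. In an orthogonal basis these have rational matrices $D=\operatorname{diag}(d_i)$ and $M$, with $DM$ symmetric. Each $d_i$ is a sum of four rational squares, so quaternion multiplication provides a rational matrix $Q_i$ with $Q_i^{\mathsf T}Q_i=d_iI_4$. Take $Q=\operatorname{diag}(Q_i)$ and $A=Q(M\otimes I_4)Q^{-1}$.

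If $\lambda<1$, put $g=0$ and $f(z)=\frac12\langle z,(I-A)z\rangle$. If $\lambda\ge1$, then $A$ is positive definite, and we put $f=0$ and $g(z)=\frac12\langle z,(A^{-1}-I)z\rangle$. In both cases the modulus condition holds, $F=A$, and $R=r$. □

## 4. Piecewise Linear Recursions with a Prescribed Rate.

A *program* is a finite list of *commands* $(D_i,a_i)$, where $D_i\subset[0,1]^m$ is a rational polytope and $a_i:D_i\to[0,1]^m$ is a rational affine mapping. A *run* is a sequence with $\xi^k\in D_{i_k}$ and $\xi^{k+1}=a_{i_k}(\xi^k)$. It *blocks* if no command applies.

A finite control can be held in one coordinate. So can a stack with symbols $0,\dots,q-1$: pushing the symbol $b$ is the mapping $\xi\mapsto(\xi+2b)/(2q)$. These mappings have disjoint images, and popping $b$ is the inverse mapping, defined on the corresponding image. Every $\xi\in[0,1]$ represents the finite or infinite word that can be popped from it, and every infinite word is represented.

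Because (1.3) involves all starting points, we must control runs from arbitrary states. We adapt Hooper's method [6].

**Lemma 4.1.** *Let $\alpha\in(0,1)$ be computable from above. There is a program with a coordinate $s$, changed by no command, that has an infinite run with $s=\alpha$ and no infinite run with $s>\alpha$.*

**Proof.** We begin with a deterministic machine $\mathcal M$ having a finite control, several stacks and a further coordinate $\zeta\in[0,1]$. From its start state it pushes a marker on each stack and never looks below these markers. It then computes binary fractions $q_j=0.b_1\dots b_{l_j}\ge\alpha$ with $q_j\to\alpha$ and $l_j\to\infty$.

For each $j$ it applies $\zeta\mapsto(\zeta+b)/2$ with $b=b_{l_j},\dots,b_1$ in turn. After this, $q_j\le\zeta\le q_j+2^{-l_j}$. It then executes a command whose domain requires $s\le\zeta$. Whatever the initial contents of its stacks and of $\zeta$, the machine runs forever from its start state if $s\le\alpha$. If $s>\alpha$, it blocks within a number $T=T(s)$ of steps.

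All these commands are injective. We record their names on a history stack. Then besides a *forward step* of $\mathcal M$ we have a *backward step*, which pops a name and undoes that command.

Add two stacks $A$ and $B$ with a common alphabet, consisting of a *token* and finitely many *labels*. Let $|A|$ and $|B|$ be the numbers, possibly infinite, of consecutive tokens on top. The program is as follows.

1. Until $B$ has a label on top, repeat: pop a token from $B$, make a forward step, CALL, push a token on $A$.
2. Until $A$ has a label on top, repeat: pop a token from $A$, CALL, make a backward step, push a token on $B$.
3. RETURN.

CALL pushes on $B$ a label recording the current loop and the control state of $\mathcal M$. It then exchanges $A$ and $B$, puts $\mathcal M$ in its start state, and goes to line 1. RETURN exchanges $A$ and $B$, pops the label from $B$, restores the recorded state, and resumes after the recorded CALL.

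The *budget* of a call is the value of $|A|$ just before it. The called procedure starts with $|A|=0$ and with $|B|$ equal to the budget.

A call of finite budget $l$ that does not block makes $l$ forward steps, interleaved with calls of budgets $0,\dots,l-1$. It then makes $l$ backward steps, interleaved with calls of budgets $l-1,\dots,0$. By induction on $l$, such a call either blocks or returns with all data restored. It does not block if $s\le\alpha$ and its $l$ tokens rest on a label.

For $s=\alpha$ we therefore get an infinite run by starting at line 1, with $\mathcal M$ in its start state, a label on top of $A$, and infinitely many tokens on $B$.

Now suppose there is an infinite run with $s>\alpha$. A call of budget at least $T$, finite or not, attempts the first $T$ steps of $\mathcal M$, interrupted only by calls of finite budget. It must block. Hence every call made during the run has budget less than $T$ and returns. Delete these calls from the run.

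In what remains, loop 1 cannot continue forever, because each pass increases the next budget. In loop 2, $|A|$ is finite because the budgets are, and it decreases, so this loop also ends. Thus RETURN is executed infinitely often.

A full pass through either loop preserves $l=|A|+|B|$. At a RETURN we have $|A|=0$ and $|B|=l$. When the interrupted pass has been completed, $|A|\ge l$ and $|A|+|B|\ge l+1$. Eventually, therefore, $|A|\ge T+1$ at the head of a loop. The next call has budget at least $T$, a contradiction. □

**Lemma 4.2.** *For $\alpha$ as above, there is a program with pairwise disjoint domains $D_i$ and marks $\chi_i\in\{0,1\}$ such that every infinite run satisfies*

$$\sum_{j<k}\chi_{i_j}\le\alpha k+1\quad\forall k,$$

*and some infinite run also satisfies $\sum_{j<k}\chi_{i_j}\ge\alpha k-1$ for all $k$.*

**Proof.** Add a coordinate $t\in[0,1]$ to the program of Lemma 4.1. Replace each command by two copies, marked $\chi=0$ and $\chi=1$. Each copy also performs $t\mapsto t+s-\chi$ and requires the result to lie in $[0,1]$. One of the two requirements always holds, and along any run $|\sum_{j<k}\chi_{i_j}-sk|\le1$.

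Next add a stack from which command $i$ must pop the symbol $i$. This makes the domains disjoint. Any previous infinite run is recovered by loading the new stack with its sequence of commands. □

A *network* is a mapping $L_J\circ(\cdot)_+\circ\cdots\circ(\cdot)_+\circ L_0$, where the $L_j$ are rational matrices and $(\cdot)_+$ is the coordinatewise positive part. Networks are positively homogeneous. Since $t=t_+-(-t)_+$ and $\max\{s,t\}=s+(t-s)_+$, every mapping built from rational linear operations, maxima and minima is a network.

**Lemma 4.3.** *Let $\alpha$ be as above. For each rational $\nu\in(0,1]$ there is a network $\Gamma_\nu:(x,p,\tau)\mapsto(x^+,p^+)$, with $p$ and $\tau$ scalar, that has the following properties. The number and sizes of its matrices, and a bound on their norms, are independent of $\nu$.*

(a) *If $\tau\ge0$, then $|x^+|_\infty\le\tau$ and $0\le p^+\le\tau$.*

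(b) *If the numbers $\tau_k$ are positive and nonincreasing, and $(x^{k+1},p^{k+1})=\Gamma_\nu(x^k,p^k,\tau_k)$, then $x^k=O(\nu^{(1-\alpha)k})$.*

(c) *There is a sequence $\{\tilde x^k\}$ with $\nu\le\nu^{-(1-\alpha)k}|\tilde x^k|_\infty\le\nu^{-1}$ such that $\Gamma_\nu(\tilde x^k,0,\tau)=(\tilde x^{k+1},0)$ whenever $\tau\ge|\tilde x^k|_\infty$.*

**Proof.** Take the program of Lemma 4.2. Let $C_i$ be the cone generated by $\{1\}\times D_i$, and let $A_i$ be the linear mapping with $A_i(1,\xi)=(1,a_i(\xi))$. Let $v_i(x)\ge0$ be the largest violation at $x$ of a fixed system of rational homogeneous inequalities defining $C_i$.

Distinct cones meet only at $0$. Hence there is an integer $K$ such that, for each $x$, at most one index satisfies $Kv_i(x)<|x|_\infty$. Write $\operatorname{clip}(x,t)$ for the result of truncating each coordinate of $x$ to $[-t_+,t_+]$, and put

$$G_\nu(x):=\sum_i\nu^{1-\chi_i}\operatorname{clip}\big(A_ix,\ |x|_\infty-Kv_i(x)\big).$$

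Then $|G_\nu(x)|_\infty\le|x|_\infty$. On $C_i$ we have $|A_ix|_\infty=|x|_\infty$ and $G_\nu(x)=\nu^{1-\chi_i}A_ix$. Define $\Gamma_\nu$ by

$$p^+=\min\big\{\tau,\ 2|p|+\min_iv_i(x)+(|x|_\infty-\tau)_+\big\},\qquad x^+=G_\nu\big(\operatorname{clip}(x,\tau-p^+)\big).$$

The parameter $\nu$ enters only the last matrix, and (a) is immediate.

For (b), suppose first that $p^k>0$ for some $k\ge1$. We have $p^{k+1}\ge\min\{\tau_k,2p^k\}$, and $\tau_k$ is nonincreasing. So for all large $k$, $p^{k+1}=\tau_k$ and $x^{k+1}=0$.

Otherwise $x^k\in\bigcup_iC_i$ and $x^{k+1}=G_\nu(x^k)$ for all $k$. If $x^0\ne0$, then $x^k$ is a positive multiple of $(1,\xi^k)$ for an infinite run, and

$$|x^k|_\infty=\nu^{\,k-\sum_{j<k}\chi_{i_j}}\,|x^0|_\infty.$$

Lemma 4.2 gives (b). Its distinguished run, with $\tilde x^0=(1,\xi^0)$, gives (c). □

We shall use the lemma with the following parameters. Given $r\in(0,1)$ computable from above, choose rationals $0<\theta_0<r<\theta_1<1$ and an integer $N\ge1$, and set

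$$\alpha=\frac{\log(r/\theta_0)}{\log(\theta_1/\theta_0)},\qquad \nu=(\theta_0/\theta_1)^N,\qquad\text{so that}\quad\theta_1^N\nu^{1-\alpha}=r^N.\tag{4.1}$$

The number $\alpha$ is computable from above and does not depend on $N$.

**Theorem 4.4** (linear complementarity problems). *The factors of problems satisfying Assumption 1.1, with the modulus allowed to vary, are exactly the numbers in $[0,1)$ that are computable from above. Each is attained with $\mathcal T=N_{\mathbb R^n_+}$ and with $h$ linear and strongly monotone.*

**Proof.** Necessity is Proposition 2.2, and $h=I$ gives the factor $0$. For $r>0$ use (4.1), and write the network $\tilde\Gamma(x,p)=\Gamma_\nu(x,p,|x|_\infty)$ with matrices $L_0,\dots,L_J$, where $J\ge1$. Along its orbits $|x^k|_\infty$ is nonincreasing. By Lemma 4.3, all its orbits are $O(\nu^{(1-\alpha)k})$, and one is exactly of this order.

For $N>J$ put

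$$W_0=\begin{pmatrix}L_0&-L_0\end{pmatrix},\quad W_j=L_j\ (0<j<J),\quad W_J=\begin{pmatrix}L_J\\-L_J\end{pmatrix},\quad W_j=I\ (J<j<N).$$

The composition of the mappings $y\mapsto(W_jy)_+$ sends $(y',y'')$ to the positive and negative parts of $\tilde\Gamma(y'-y'')$. The product $\prod_j\|W_j\|$ is bounded independently of $N$. For large $N$ we can therefore choose positive rationals $t_j$ with $\prod_jt_j=\theta_1^N$ and $\|t_jW_j\|<1$.

Let $W$ be the block matrix that sends block $j$ to block $j+1\pmod N$ by $t_jW_j$. Then $\|W\|<1$, so $h=I-W$ is strongly monotone and co-coercive with modulus $(1+\|W\|)^{-1}>\frac12$. The iteration is $z^{k+1}=(Wz^k)_+$, and its $N$ blocks circulate independently. Every $N$ steps, each undergoes one application of $\theta_1^N\tilde\Gamma$. Thus $R=r$ by (4.1). □

## 5. The Convergence Factor below the Threshold.

We call a continuously differentiable rational piecewise quadratic function on a Euclidean space a *spline*. Statements about its Hessian are understood almost everywhere. A *hinge sum* is a rational linear combination of functions $\langle a,\cdot\rangle_+^2$ with $a$ rational. Every rational quadratic form is a hinge sum. We write $\mathbb B(v,\delta)$ for an open ball.

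**Lemma 5.1** (cutoff). *Let $q$ be a hinge sum and $\delta>0$. There is a spline $\hat q$, supported in $\mathbb B(0,\delta)$ and equal to $q$ near $0$, such that*

$$\nabla^2\hat q(w)=t(w)\nabla^2q(w)+E(w),\qquad 0\le t(w)\le1,\quad\|E(w)\|\le\delta.$$

**Proof.** Let $a\ne0$ be rational with $\sum_i|a_i|\le\frac12$. The polyhedral convex functions

$$\max\{|w|_\infty,\ 1+\langle a,w\rangle_+\}\quad\text{and}\quad\max\{|w|_\infty,\ 1\}$$

are 1-Lipschitz and agree for $|w|_\infty\ge2$. Their Moreau envelopes with parameter $1$ are splines [17, Proposition 12.30], and these agree for $|w|_\infty\ge3$. Near $0$ the envelopes differ by $\langle a,w\rangle_+^2/(2|a|^2)$.

Taking linear combinations gives a spline $q_*$ that equals $q$ on some ball $\mathbb B(0,\rho)$ and is supported in $\mathbb B(0,M\rho)$, for an integer $M\ge2$. Put

$$\hat q(w)=\frac1J\sum_{j=J+1}^{2J}M^{-2j}q_*(M^jw).$$

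Near almost every point, all but at most one of the summands equal either $q$ or $0$. The remaining one contributes at most $J^{-1}\sup\|\nabla^2q_*\|$ to the Hessian. It suffices to take $J$ large. □

A difference of two translates of a cutoff of $w_1^2$, suitably scaled, is a spline with small support that equals $w_1$ near $0$.

For a compactly supported spline $\beta$, define

$$\beta^\sharp(\sigma,w):=\sigma^2\beta(w/\sigma)\quad(\sigma>0),\qquad\beta^\sharp(\sigma,w):=0\quad(\sigma\le0).$$

Its gradient is bounded by a constant times $\sigma_+$. Hence $\beta^\sharp$ is a spline, positively homogeneous of degree two. Its Hessian is bounded, and for $\sigma>0$ the $w$-block of this Hessian is $\nabla^2\beta(w/\sigma)$.

**Proposition 5.2** (gradient mappings with a prescribed factor). *Let $0<r<\varepsilon<1$, with $r$ computable from above. There is a spline $\Phi$, positively homogeneous of degree two and with $\|\nabla^2\Phi\|\le\varepsilon$, such that every sequence $z^{k+1}=\nabla\Phi(z^k)$ is $O(r^k)$, and one such sequence satisfies $\limsup|z^k|^{1/k}=r$.*

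The variable will be $z=(a,b,y,w,d)$. The scalars $a,b$ are exchanged at each step and, left alone, decay at a rate $\theta$ just below $r$. Their alternation drives a counter $y$, which selects the operation applied to $w$. One full cycle performs one step of the recursion of Lemma 4.3, and the scalar $d$ passes the size of its output back to $(a,b)$.

The variables $y,w,d$ are smaller than $(a,b)$ by a factor $\eta$. An orbit that never enters the computation raises the rate $\theta$ by at most order $\eta^2$, whereas a computing orbit can raise it by order $\eta$. We place $r-\theta$ between these orders.

**Proof.** *Step 1: a cycle of gradient mappings.* Choose rationals $0<\theta_0<r<\theta_1<\theta_2<\varepsilon$ and use (4.1). Let $w=(x,p,\tau,u,\dots)\in\mathbb R^m$, where $u$ is a scalar and the dots denote auxiliary coordinates. Consider the network

$$\hat\Gamma(w)=(x^+,p^+,0,|x^+|_\infty,0,\dots,0),\qquad (x^+,p^+)=\Gamma_\nu(x,p,\tau).$$

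The positive part is the gradient of a hinge sum. For a square matrix $L$, the mapping $(v,v')\mapsto(Lv,0)$ is a product of three symmetric matrices: first $(v,v')\mapsto(L^{\mathsf T}v',Lv)$, then the exchange of the two blocks, then the projection on the first block.

After padding with zero coordinates, $\hat\Gamma$ is therefore a composition of $J$ gradients of hinge sums on $\mathbb R^m$, each with Lipschitz constant at most an integer $K$. The numbers $m,J,K$ are independent of $\nu$, and hence of $N$.

Multiply each of these mappings by $\theta_2/K$. Append $N-J-3$ copies of $\theta_2I$, and then $tI$ with $t=K^J\theta_1^{N-2}\theta_2^{3-N}$. Fix an even $N\ge J+3$ so large that $t\le\theta_2$. Adding a first and a last mapping, we obtain hinge sums $q_0,\dots,q_{N-1}$ with $\|\nabla^2q_j\|\le\theta_2$ and

$$\nabla q_0(w)=\theta_1(x,p,0,\dots,0),\qquad \nabla q_{N-2}\circ\cdots\circ\nabla q_1=\theta_1^{N-2}\hat\Gamma,\qquad\nabla q_{N-1}=\theta_1I.\tag{5.1}$$

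*Step 2: the function $\Phi$.* Fix $\delta>0$ with $\theta_2+3\delta\le\varepsilon$, and let hats denote cutoffs with this $\delta$. Let $e_0,\dots,e_{N-1}$ be the unit vectors of $\mathbb R^N$, with indices modulo $N$. Below, $i\in\{0,1\}$, and $j\equiv i$ means that $j$ has the parity of $i$.

Let $S_i$ be the symmetric permutation matrix that exchanges $e_j$ and $e_{j+1}$ for all $j\equiv i$, and let $s_i(y)=\frac12\langle y,S_iy\rangle$. Regard $q_j$ as a function of $(y,w)$ that is independent of $y$, and put

$$\gamma_i(y)=M^2\hat s_i(y/M)-\sum_{j\equiv i}\hat s_i(y-e_j),\qquad\psi_i(y,w)=\sum_{j\equiv i}\hat q_j(y-e_j,w).$$

Here the integer $M$ is so large that $M^2\hat s_i(y/M)=s_i(y)$ on $\mathbb B(0,2)$. The terms within each sum have disjoint supports. In particular $\|\nabla^2\gamma_i\|\le1+\delta$.

Choose a spline $\beta_1(y,w)$, supported in $\mathbb B((e_0,0),\frac12)$ and equal to $\tau$ near $(e_0,0)$. For $j\equiv i$ we have $s_i(y)-s_i(y-e_j)=y_{j+1}$. Hence there is $\rho\in(0,\frac12)$ such that on $\mathbb B((e_j,0),\rho)$, for $j\equiv i$,

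$$\gamma_i=y_{j+1},\qquad\psi_i=q_j(w),\qquad\beta_1=\begin{cases}\tau,&j=0,\\0,&j\ne0.\end{cases}\tag{5.2}$$

Put $\rho'=\rho\theta_0^N/2$. Choose a spline $\beta_2(y,w,d)$, supported in $\mathbb B((e_{N-1},0,0),\rho')$ and equal to $ud$ near the center. Choose a compactly supported spline $\beta_3(b,d)$ equal to $bd$ near $0$. Replacing $\beta_3$ by its odd part in $d$, we may assume $\beta_3(b,0)=0$ for all $b$.

With a common variable $\sigma$, let

$$\Phi_0=\theta\gamma_0^\sharp+\psi_0^\sharp+\kappa\beta_1^\sharp+\kappa\beta_3^\sharp,\qquad\Phi_1=\theta\gamma_1^\sharp+\psi_1^\sharp+\kappa\beta_2^\sharp,$$

and define

$$\Phi(a,b,y,w,d)=\theta ab+\Phi_0\big|_{\sigma=\eta(a-b)}+\Phi_1\big|_{\sigma=\eta(b-a)}.\tag{5.3}$$

The parameters are positive rationals. We take $\kappa$ sufficiently small, then $\eta$ sufficiently small depending on $\kappa$, and finally $\theta$ with

$$\eta^{3/2}\le r-\theta\le2\eta^{3/2}.\tag{5.4}$$

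The letter $C$ denotes constants independent of $\kappa,\eta,\theta$ and of the orbit.

On each side of the hyperplane $a=b$, only one of $\Phi_0,\Phi_1$ is present. Each differentiation through $\sigma$ brings a factor $\eta$. Up to an error of norm $2\delta+C(\kappa+\eta)$, the Hessian of $\Phi$ is thus block diagonal in $(a,b),y,w,d$, with blocks of norm at most $\theta,\theta,\theta_2,0$. Hence $\|\nabla^2\Phi\|\le\varepsilon$.

*Step 3: estimates valid everywhere.* From now on $\sigma=\eta|a-b|$, and a superscript $+$ denotes the next iterate. Since $\partial_b\beta_3$ is bounded, Lipschitz, and zero for $d=0$, we have

$$|(y^+,w^+)|\le C\sigma,\qquad|d^+|\le C\kappa\sigma,\tag{5.5}$$

$$|(a^+,b^+)-\theta(b,a)|\le C\eta\sigma+C\min\{\sigma,|d|\}.\tag{5.6}$$

The last term is absent unless $a>b$. By (5.6), either $a-b$ stays zero, or it alternates in sign with

$$|\sigma^+/\sigma-\theta|\le C\eta,\qquad\text{and so}\qquad\theta_0\le\sigma^+/\sigma\le\theta_1.\tag{5.7}$$

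Also $\eta\sigma\le\sqrt2\,\eta^2|(a,b)|$, and $\theta+C\eta^2<r$ by (5.4). In view of (5.5) and (5.6), an orbit is $O(r^k)$ as soon as

$$d^k=O(r^k)\quad\text{along the indices with }a^k>b^k.\tag{5.8}$$

*Step 4: every orbit satisfies (5.8).* Say that a state is *in phase $j$* if $(-1)^j(a-b)>0$ and $(y,w)/\sigma\in\mathbb B((e_j,0),\rho)$. By (5.2), in phase $j$ we have

$$y^+=\theta\sigma e_{j+1},\qquad w^+=\nabla q_j(w),$$

with two modifications. In phase $0$, the amount $\kappa\sigma$ is added to $\tau^+$. In phase $N-1$, the function $\beta_2$ contributes a term of size at most $C\kappa\sigma$. Thus in every phase

$$\Big|\frac{y^+}{\sigma^+}-e_{j+1}\Big|\le C(\kappa+\eta),\qquad\frac{|w^+|}{\sigma^+}\le\frac{|w|}{\theta_0\sigma}+C\kappa.\tag{5.9}$$

Suppose $k\ge1$, $a^k>b^k$ and $d^k\ne0$. Only $\beta_2$ can have produced $d^k$, so the preceding state is in phase $N-1$ with $|w|/\sigma\le\rho'$. If the orbit never contains such a state, (5.8) is trivial.

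If it does, then by (5.9) and the choice of $\rho'$ the next $N$ states are in phases $0,\dots,N-1$. By (5.1) and Lemma 4.3(a), the last of them satisfies $|w|\le C\kappa\sigma$. Together with (5.5) and (5.9), this places $(y,w,d)/\sigma$ in the neighborhood where $\beta_2=ud$. The argument then repeats indefinitely.

After the first cycle, $\beta_2$ only gives $d^+=\kappa u$ and adds $\kappa d$ to $u^+$. The latter is erased by $\nabla q_0$. Discard finitely many states, so that state $k$ is in phase $k\bmod N$ and this description applies throughout. By (5.1), for $l=0,1,\dots$,

$$(x^{N(l+1)},p^{N(l+1)})=\theta_1^N\,\Gamma_\nu\big(x^{Nl},p^{Nl},\kappa\sigma^{Nl}/\theta_1\big),\qquad d^{Nl}=\frac{\kappa}{\theta_1}|x^{Nl}|_\infty.\tag{5.10}$$

Here $\sigma^k$ is the value of $\sigma$ at state $k$. At all other even times $d=0$.

The numbers $\tau_l=\kappa\sigma^{Nl}\theta_1^{-Nl-1}$ are positive and nonincreasing by (5.7). Lemma 4.3(b), applied to $\theta_1^{-Nl}(x^{Nl},p^{Nl})$, and (4.1) give $x^{Nl}=O(r^{Nl})$. This proves (5.8).

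*Step 5: an orbit with factor $r$.* Take the sequence of Lemma 4.3(c) and put $\hat x^l=\theta_1^{Nl}\tilde x^l$. Then

$$\nu r^{Nl}\le|\hat x^l|_\infty\le\nu^{-1}r^{Nl}.$$

With $A=(\nu\kappa\eta)^{-1}$, start from

$$a=A,\quad b=0,\quad y=\eta Ae_0,\quad w=(\hat x^0,0,\dots,0),\quad d=\kappa|\hat x^0|_\infty/\theta_1.$$

Here $|w|+|d|\le C\kappa\sigma$. As in Step 4, the orbit follows the phases forever, and (5.10) holds from the start. In phase $j$ the vector $y$ is a multiple of $e_j$, and in phase $0$ the coordinate $\tau$ is zero.

If $b=0$ in an even phase, then (5.5) places the state where $\beta_3^\sharp=bd$. In such a state, and in every odd phase, the derivative of $\Phi_i$ in $\sigma$ is $\theta y_{j+1}$, plus $\kappa\tau$ when $j=0$. It therefore vanishes. By induction, even steps send $(a,0)$ to $(0,\theta a+\kappa d)$, and odd steps send $(0,b)$ to $(\theta b,0)$. Hence

$$a^{N(l+1)}=\theta^Na^{Nl}+\theta^{N-1}\kappa d^{Nl}.\tag{5.11}$$

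We claim that $a^{Nl}\ge Ar^{Nl}$ and $(x^{Nl},p^{Nl})=(\hat x^l,0)$ for all $l$. Suppose this holds for some $l$. Then

$$\kappa\sigma^{Nl}=\kappa\eta a^{Nl}\ge\nu^{-1}r^{Nl}\ge|\hat x^l|_\infty,$$

so (5.10) and Lemma 4.3(c) give the second assertion for $l+1$. By (5.11),

$$a^{N(l+1)}\ge(\theta^NA+\theta_0^{N-1}\kappa^2\nu)\,r^{Nl}.$$

For small $\eta$, (5.4) gives

$$A(r^N-\theta^N)\le\frac{2N\eta^{1/2}}{\nu\kappa}\le\theta_0^{N-1}\kappa^2\nu.$$

This proves the first assertion for $l+1$. Together with Step 4, the claim shows that the orbit has factor exactly $r$. □

**Theorem 5.3** (classification of the convergence factors). *Let $\lambda>\frac12$ be rational and $\varepsilon=\max\{0,\lambda^{-1}-1\}$. A real number $r$ is the convergence factor of a minimization problem satisfying Assumption 1.1 with modulus $\lambda$ if and only if one of the following holds.*

(a) *$0\le r\le\varepsilon$, and $r$ is computable from above.*

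(b) *$\varepsilon<r<1$, and $r$ is algebraic with all its conjugates in $[-\varepsilon,r]$.*

*If $\lambda<1$, every such number is attained with $g=0$ and $f$ strongly convex.*

**Proof.** Necessity follows from Proposition 2.2 and Theorem 3.4. The latter also realizes the numbers in (b).

For $0<r<\varepsilon$, take $\Phi$ from Proposition 5.2 and put $g=0$ and $f=\frac12|\cdot|^2-\Phi$. Then

$$(1-\varepsilon)I\preceq\nabla^2f\preceq(1+\varepsilon)I=\lambda^{-1}I.\tag{5.12}$$

Thus $f$ is strongly convex, $\nabla f$ is co-coercive with modulus $\lambda$, and $F=\nabla\Phi$ has factor $r$.

If $\lambda<1$ and $r\in\{0,\varepsilon\}$, take $g=0$ and $f=\frac12(1+r)|\cdot|^2$. If $\lambda\ge1$, the value $0$ is attained by $f=0$ and the indicator function $g$ of $\{0\}$. □

**Corollary 5.4** (special case of the gradient method). *Let $0<\mu<L$ be rational. Consider the iteration*

$$z^{k+1}=z^k-\frac2{L+\mu}\nabla f(z^k)$$

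*for rational piecewise quadratic functions $f$, in any dimension, that are $\mu$-strongly convex and have $L$-Lipschitz gradient. Its convergence factors are exactly the numbers in $[0,\frac{L-\mu}{L+\mu}]$ that are computable from above.*

**Proof.** The iteration is a contraction with constant $\varepsilon=(L-\mu)/(L+\mu)$, so necessity follows from Proposition 2.2. The functions constructed for Theorem 5.3(a) satisfy (5.12). Multiplying them by $(L+\mu)/2$ gives the converse. □

For example, let $\mathcal H\subset\{0,1,2,\dots\}$ be the halting set. The number $\varepsilon\,(1-\sum_{j\in\mathcal H}4^{-j-1})$ is computable from above but is not computable when $\varepsilon>0$. There is consequently a single strongly convex piecewise quadratic function, given by finitely many rationals, whose convergence factor no algorithm can approximate to arbitrary accuracy.

The two directions of certification therefore differ. By (2.2), every true inequality $R<r$ with $r$ rational is established by a finite computation. For this function, no algorithm can list exactly the rationals $r$ with $R>r$. Theorem 3.3 shows that, for minimization problems, this obstruction disappears whenever $R>\varepsilon$, and for all step sizes up to $1/L$.

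The classification concerns the worst case over starting points, with unrestricted dimension. It does not describe typical starting points. For operators that are not subdifferentials, Theorem 4.4 lets the modulus depend on the prescribed factor, and we have not determined the set of factors for each fixed modulus.

## REFERENCES.

[1] V. D. Blondel, O. Bournez, P. Koiran and J. N. Tsitsiklis, "The stability of saturated linear dynamical systems is undecidable," *J. Comput. System Sci.* 62 (2001), pp. 442–462.

[2] M. Díaz, P. Izquierdo Lehmann, H. Lu and J. Yang, "Active set identification and rapid convergence for degenerate primal-dual problems," arXiv:2602.10436, 2026.

[3] J. Fadili, J. Malick and G. Peyré, "Sensitivity analysis for mirror-stratifiable convex functions," *SIAM J. Optim.* 28 (2018), pp. 2975–3000.

[4] D. Gabay, "Applications of the method of multipliers to variational inequalities," in: *Augmented Lagrangian Methods*, M. Fortin and R. Glowinski, eds., North-Holland, 1983.

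[5] M. Hochman and T. Meyerovitch, "A characterization of the entropies of multidimensional shifts of finite type," *Ann. of Math.* 171 (2010), pp. 2011–2038.

[6] P. K. Hooper, "The undecidability of the Turing machine immortality problem," *J. Symbolic Logic* 31 (1966), pp. 219–234.

[7] F. Krakowski, "Eigenwerte und Minimalpolynome symmetrischer Matrizen in kommutativen Körpern," *Comment. Math. Helv.* 32 (1958), pp. 224–240.

[8] J. Liang, J. Fadili and G. Peyré, "Activity identification and local linear convergence of forward-backward-type methods," *SIAM J. Optim.* 27 (2017), pp. 408–437.

[9] D. A. Lind, "The entropies of topological Markov shifts and a related class of algebraic integers," *Ergodic Theory Dynam. Systems* 4 (1984), pp. 283–300.

[10] J. Löfberg, "The global asymptotic stability problem for linear MPC is undecidable," arXiv:2609.09930, 2026.

[11] Z.-Q. Luo and P. Tseng, "Error bounds and convergence analysis of feasible descent methods: a general approach," *Ann. Oper. Res.* 46 (1993), pp. 157–178.

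[12] F. J. Luque, "Asymptotic convergence analysis of the proximal point algorithm," *SIAM J. Control Optim.* 22 (1984), pp. 277–293.

[13] J. Mallet-Paret and R. D. Nussbaum, "Eigenvalues for a class of homogeneous cone maps arising from max-plus operators," *Discrete Contin. Dyn. Syst.* 8 (2002), pp. 519–562.

[14] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[15] V. Ranjan and B. Stellato, "Verification of first-order methods for parametric quadratic optimization," arXiv:2403.03331, 2024.

[16] R. T. Rockafellar, *Convex Analysis*, Princeton Univ. Press, Princeton, 1970.

[17] R. T. Rockafellar and R. J-B Wets, *Variational Analysis*, Springer, Berlin, 1998.

[18] H. T. Siegelmann and E. D. Sontag, "On the computational power of neural nets," *J. Comput. System Sci.* 50 (1995), pp. 132–150.

[19] S. Tao, D. Boley and S. Zhang, "Local linear convergence of ISTA and FISTA on the LASSO problem," *SIAM J. Optim.* 26 (2016), pp. 313–336.

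[20] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*, Univ. of California Press, Berkeley, 1951.

[21] A. B. Taylor, J. M. Hendrickx and F. Glineur, "Exact worst-case convergence rates of the proximal gradient method for composite convex minimization," *J. Optim. Theory Appl.* 178 (2018), pp. 455–476.

[22] C. Zhu, "Asymptotic convergence analysis of the forward-backward splitting algorithm," *Math. Oper. Res.* 20 (1995), pp. 449–464.
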